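\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\Bel}{\mathit{Bel}}
\newcommand{\Pl}{\mathit{Pl}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\lp}{\underline{p}}
\newcommand{\up}{\overline{p}}

\title{Conservative belief inference in credal chains:\\ a short proof by reduction to events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Sangalli, Krak and De Campos: belief inference with a standard good mass yields intervals that contain the exact credal ones. Both bounds follow from one inequality that is affine in each conditional probability. It therefore suffices to check conditional probabilities equal to zero or one, and there the inequality can be read off the definition of the mass. The proof needs no ordering of the states and never computes the credal bounds.
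\end{abstract}

\section{Introduction}
A credal network (CN) describes a set of Bayesian networks on a common graph, and inference asks for the range of a probability over this set. Sangalli, Krak and De Campos~\cite{SKC}, building on Shenoy~\cite{Shenoy}, approximate this range in chains by turning local probability intervals into belief functions and applying Dempster's rule. The result depends on the chosen belief functions and need not contain the exact range. Their main theorem~\cite[Theorem~3.3]{SKC} says that it does when the prior is represented by its \emph{standard good mass}.

The proof in~\cite{SKC}, the only published one we know of, first solves the credal optimization problem. It sorts the conditional bounds and constructs a greedy minimizer around a pivot index. It then estimates products by the two smallest bounds and matches coefficients through two identities between masses. Binary variables form a separate case.

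A second proof could be assembled from known results. One bounds each product by its smallest factor and interprets the resulting Choquet integral as a lower expectation~\cite{Dempster}. One then uses that the standard good mass has the same credal set as the interval. This last fact follows from~\cite[Theorem~3.2]{SKC}, which is proved by a strong induction on the M\"obius inverse. Moral-Garc\'ia and Abell\'an~\cite{MGA} characterize the mass functions with this property in general. For related work on joint models, see Miranda and Van Camp~\cite{MVC}.

We need neither the minimizer nor these results. We fix one admissible prior and let the \emph{conditional} probabilities vary. The required inequality is affine in each of them, so only the vertices of a cube matter, and at a vertex it compares the belief and the probability of a single event.

The device is classical. The polynomial that appears is Owen's multilinear extension~\cite{Owen} of the belief function, and the core of this extension has been studied in cooperative game theory, for example in~\cite{Vasilev}. The inequality for events is also a consequence of~\cite[Theorem~3.2]{SKC}, although we verify it directly. Our contribution is the observation that the theorem reduces to this verification.

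\section{Preliminaries}
This section fixes the notation, which follows~\cite{SKC}. All state spaces are finite.

\subsection{Credal networks and probability intervals}
Let $A$ take values in $E_A=\{a_1,\dots,a_n\}$, and let $B$ take values $b_j\in E_B$. The CN $A\to B$ is specified by bounds in $[0,1]$:
\begin{equation}\label{eq:constraints}
\lp^A_i\le \PP(a_i)\le \up^A_i,
\qquad
\lp^i_j\le \PP(b_j|a_i)\le \up^i_j .
\end{equation}
A chain $X_1\to\dots\to X_k$ is specified in the same way. Under complete independence, it consists of all Bayesian networks whose local distributions obey the given bounds.

The probability interval $(\lp^A,\up^A)$ is \emph{coherent} if $\sum_i\lp^A_i\le1\le\sum_i\up^A_i$ and, for every $i$,
\[
\lp^A_i\ge 1-\sum_{h\ne i}\up^A_h,
\qquad
\up^A_i\le 1-\sum_{h\ne i}\lp^A_h .
\]

\subsection{Mass functions and belief functions}
A \emph{mass function} $m$ on $E$ is a probability distribution on the non-empty subsets of $E$. The belief and plausibility of $W\subseteq E$ are
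\[
\Bel_m(W):=\sum_{V\subseteq W}m(V),
\qquad
\Pl_m(W):=1-\Bel_m(E\smallsetminus W).
\]

\section{Belief inference in chains}
For a mass function $m_A$ on $E_A$ and a vector $q\in[0,1]^n$, put
\[
F(q):=\sum_{V\subseteq E_A}m_A(V)\prod_{i:a_i\in V}q_i .
\]
Belief inference on $A\to B$ assigns to $b_j$ the interval with endpoints
\begin{equation}\label{eq:inference}
\lp^B_j=F(\lp^1_j,\dots,\lp^n_j),
\qquad
\up^B_j=1-F(1-\up^1_j,\dots,1-\up^n_j).
\end{equation}
These are the quantities with which the theorem is concerned. The formulas are a case of a result of Smets~\cite{Smets}; see~\cite[Theorem~3.1]{SKC}. For completeness, the Appendix derives them from Dempster's rule.

\subsection{The standard good mass}
Following~\cite{SKC}, call a coherent interval $(\lp^A,\up^A)$ \emph{good} if
\[
\Delta_A:=\sum_i\up^A_i+(n-2)\sum_i\lp^A_i-(n-1)\ge0 .
\]
Its \emph{standard good mass} (SGM) places the following weights, for $i=1,\dots,n$:
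\begin{equation}\label{eq:sgm}
\lp^A_i\ \text{ on }\{a_i\},
\qquad
1-\up^A_i-\sum_{h\ne i}\lp^A_h\ \text{ on }E_A\smallsetminus\{a_i\},
\qquad
\Delta_A\ \text{ on }E_A .
\end{equation}
These $2n+1$ weights are non-negative by coherence and goodness, and they sum to one. If a set is listed twice, which happens only for $n\le2$, its weights are added. (The middle weights are then zero by coherence.)

\subsection{The credal bound}
We can now state and prove the main theorem of~\cite{SKC}.

\begin{theorem}[{\cite[Theorem~3.3]{SKC}}]\label{th:bound}
Let $m_A$ be the SGM of a good coherent interval $(\lp^A,\up^A)$. For every $j$,
\[
\lp^B_j\le\min_{\mathcal C}\sum_{i=1}^n\PP(b_j|a_i)\PP(a_i),
\qquad
\up^B_j\ge\max_{\mathcal C}\sum_{i=1}^n\PP(b_j|a_i)\PP(a_i),
\]
where $\mathcal C$ is defined by $\sum_i\PP(a_i)=1$ and the constraints~\eqref{eq:constraints} for this $j$.
\end{theorem}

\begin{proof}
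Fix any point of $\mathcal C$. We claim that
\begin{equation}\label{eq:key}
F(q)\le\sum_i\PP(a_i)\,q_i\qquad\text{for all }q\in[0,1]^n .
\end{equation}
The left side minus the right side is affine in each $q_i$, so we can move the coordinates one at a time to $0$ or $1$ without decreasing it. Hence we may assume that $q$ is the indicator vector of a set $W\subseteq E_A$. Then~\eqref{eq:key} says that $\Bel_{m_A}(W)\le\PP(W)$, which we read off~\eqref{eq:sgm}:
\begin{itemize}
\item if $W=E_A$, both sides equal $1$;
\item if $W$ omits only $a_i$, then $\Bel_{m_A}(W)=1-\up^A_i\le\PP(W)$;
\item if $W$ omits two or more states, then $\Bel_{m_A}(W)=\sum_{i:a_i\in W}\lp^A_i\le\PP(W)$.
\end{itemize}
This proves~\eqref{eq:key}. Applying it to the two vectors in~\eqref{eq:inference} gives
\[
\lp^B_j\le\sum_i\PP(a_i)\,\lp^i_j
\le\sum_i\PP(a_i)\,\PP(b_j|a_i)
\le1-\sum_i\PP(a_i)(1-\up^i_j)\le\up^B_j. \qedhere
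\]
\end{proof}

\paragraph{Other mass functions}
The SGM enters only through the three cases above. The conclusion therefore holds for every mass function $m_A$ such that
\begin{equation}\label{eq:events}
\Bel_{m_A}(W)\le\PP(W)\quad\text{for all $W\subseteq E_A$ and all admissible priors $\PP$.}
\end{equation}
If $|E_B|\ge2$, this condition is also necessary for the conclusion to hold for all conditional models. Indeed, let $B=b_1$ surely when $A\in W$, and $B=b_2$ surely otherwise. Then $\lp^B_1=\Bel_{m_A}(W)$ and $\PP(b_1)=\PP(W)$.

\begin{example}
In~\cite[Example~3.1]{SKC}, each of four states has the interval $[0.2,0.3]$. The mass function puts $0.2$ on each singleton and $0.1$ on each of $\{a_1,a_2\}$ and $\{a_3,a_4\}$, and belief inference fails to be conservative. Condition~\eqref{eq:events} locates the cause: the event $\{a_3,a_4\}$ has belief $0.5$, but probability $0.4$ under the admissible prior $(0.3,0.3,0.2,0.2)$.
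\hfill$\diamond$
\end{example}

\subsection{Longer chains and bad probability intervals}
An interval produced by~\eqref{eq:inference} need not be good. To proceed along a chain, one \emph{fixes} it, that is, replaces it by a good coherent interval that contains it. The extensions of the theorem given in~\cite[Sections~3.2 and~3.3]{SKC} to chains and to fixed intervals follow as they do there.

\begin{corollary}
In a chain $X_1\to\dots\to X_k$, start from the given interval for $X_1$. Obtain the interval for $X_{l+1}$ from~\eqref{eq:inference}, using the SGM of any good coherent interval that contains the interval for $X_l$. This choice may differ from one computed endpoint to another. Then the interval for $X_k$ contains the marginal of $X_k$ in every Bayesian network of the CN.
\end{corollary}

\begin{proof}
Fix such a network. Its marginal on $X_1$ lies in the first interval. If its marginal on $X_l$ lies in the $l$th interval, then it lies in every enlargement of that interval. By Theorem~\ref{th:bound}, its marginal on $X_{l+1}$ respects each endpoint computed in the next step. The claim follows by induction.
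\end{proof}

\section{Conclusion}
Belief inference on $A\to B$ is conservative for all conditional models exactly when it is conservative for the deterministic ones. For a standard good mass, the deterministic case follows at once from the interval constraints. This gives the lower and the upper bound together, for state spaces of every size.

\appendix
\section{Appendix}
We recall how~\eqref{eq:inference} arises in the framework of~\cite{SKC,Shenoy}, in the standard language of random sets~\cite{Dempster}. Dempster's rule draws one set independently from each mass function and returns the law of their intersection, conditioned on its being non-empty. Marginalization returns the law of the projection of a random set.

For each $i$, let $m_i$ be a mass function on $E_B$ with $\Bel_{m_i}(\{b_j\})=\lp^i_j$ and $\Pl_{m_i}(\{b_j\})=\up^i_j$. Let $V,T_1,\dots,T_n$ be independent random sets with laws $m_A,m_1,\dots,m_n$. The vacuous extension of $m_A$ and the conditional embedding of $m_i$ are the respective laws of
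\[
V\times E_B
\qquad\text{and}\qquad
(\{a_i\}\times T_i)\cup\bigl((E_A\smallsetminus\{a_i\})\times E_B\bigr).
\]
Belief inference combines these $n+1$ mass functions by Dempster's rule and marginalizes the result to a mass function $m_B$ on $E_B$. It reports $\lp^B_j=\Bel_{m_B}(\{b_j\})$ and $\up^B_j=\Pl_{m_B}(\{b_j\})$.

\begin{proof}[Derivation of~\eqref{eq:inference}]
The $n+1$ sets intersect in $\bigcup_{i:a_i\in V}(\{a_i\}\times T_i)$, which is never empty. Hence $m_B$ is the law of $\bigcup_{i:a_i\in V}T_i$. This union lies in $S\subseteq E_B$ exactly when $T_i\subseteq S$ for all $a_i\in V$. By independence,
\[
\Bel_{m_B}(S)=F\bigl(\Bel_{m_1}(S),\dots,\Bel_{m_n}(S)\bigr).
\]
Taking $S=\{b_j\}$ and $S=E_B\smallsetminus\{b_j\}$ gives~\eqref{eq:inference}.
\end{proof}

\end{document}
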